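# SHARP SMOOTHNESS BOUNDS FOR THE SUPREMUM OF A BROWNIAN BRIDGE INDEXED BY SETS

Claude

*Autonomous unpublished manuscript*

> The limiting Kolmogorov–Smirnov distribution is shown to be infinitely differentiable on $(0,\infty)$, for every population and every Donsker class of sets. If the bridge is only bounded, the number of derivatives that can be guaranteed at a given level is found exactly, in terms of hyperplanes spanned by vertices of a cube. For half-lines the distribution is analytic on $(0,\infty)$. A counter-example shows that for other Donsker classes its derivatives can outgrow any prescribed sequence.

*AMS subject classifications.* Primary 60G15; secondary 62E20, 62G15.

*Key words and phrases.* Brownian bridge, Donsker class, Gaussian supremum, smooth density, zero-one matrices.

**1. Introduction.** Bickel and Freedman (1981) use the bootstrap to put a confidence band around a distribution function which may have jumps. Their argument needs the law of $\sup_T|B(t)|$ to be continuous, where $B$ is the Brownian bridge and $T$ is a closed subset of $[0,1]$ meeting $(0,1)$. This is their Lemma 8.11, and they suggest that the law may even have a $C^\infty$ density. The same band can be constructed over any suitably measurable Donsker class of sets (Giné and Zinn, 1990). Its limiting critical values are quantiles of the supremum of a bridge indexed by that class. The present paper determines how far the lemma can be strengthened in this setting.

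Let $G$ be the distribution function of the supremum. In Section 2, the class is countable and the bridge is assumed only to be bounded. Its discontinuity is measured by a number $\delta\ge0$, which vanishes for Donsker classes. It will be shown that $G$ has $k-1$ continuous derivatives above the level $\tau_k\delta$, where $\tau_k=k^{(1/2+o(1))k}$ is a combinatorial constant of the $k$-dimensional cube. In particular, $G$ is $C^\infty$ on $(0,\infty)$ for every Donsker class of sets. No entropy or nondegeneracy condition is imposed. The main estimate is proved in Section 3. Section 4 returns to the line, where $G$ is analytic in a sector.

Section 5 gives the lower bounds. The constant $\tau_k$ is exact for every $k\ge3$. As a consequence, when $\delta>0$ the number of derivatives that can be guaranteed at level $\rho\delta$ is asymptotic to $2\log\rho/\log\log\rho$ as $\rho\to\infty$. For Donsker classes, $G$ may be nowhere analytic, and no bound on the growth of its derivatives is possible. Earlier work is discussed in Section 6, and auxiliary facts are collected in Section 7. Bickel and Freedman also ask about other diffusions; that question is not treated here.

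**2. Bridges indexed by sets.** Let $F$ be a probability on a measurable space, and $\mathscr C$ a nonempty countable class of measurable sets. The bridge $B$ is the centered Gaussian process with covariance $F(A\cap A')-F(A)F(A')$. Put

$$M=\sup_{A\in\mathscr C}|B(A)|,\qquad G(c)=P\{M\le c\},$$

and assume $M<\infty$ a.s. Distances between indices of a Gaussian process always mean standard deviations of differences. Define

$$\delta=\delta(\mathscr C)=\lim_{\eta\downarrow0}\ \sup\Big\{E\sup_{A\in\mathscr D}B(A):\ \mathscr D\subset\mathscr C,\ \operatorname{diam}\mathscr D\le\eta\Big\}.\tag{2.1}$$

If $B$ has bounded, uniformly continuous paths, then $\delta=0$ by dominated convergence. This covers finite classes and Donsker classes. An uncountable Donsker class may be replaced by a countable dense subclass without changing $M$.

Two properties of $\delta$ will be used:

$$\delta(\mathscr C\cup\mathscr C')=\max\{\delta(\mathscr C),\delta(\mathscr C')\},\qquad M\ge\delta\ \text{ a.s.}\tag{2.2}$$

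For the first, let $\mathscr D$ have diameter at most $\eta$, and fix $A_0\in\mathscr D$. The suprema of $B(A)-B(A_0)$ over $\mathscr D\cap\mathscr C$ and $\mathscr D\cap\mathscr C'$ have variance at most $\eta^2$, by (7.1). So the mean of the larger exceeds the larger mean by at most $2\eta$. For the second, $\sup_{\mathscr D}B-\inf_{\mathscr D}B$ is at most $2M$, has mean $2E\sup_{\mathscr D}B$, and has variance at most $\eta^2$.

Call $w\in R^k$ a *cube normal* if $\sum w_i=1$ and $w$ is perpendicular to an affine hyperplane spanned by points of $\{0,1\}^k$. Let

$$\tau_k=\max\Big\{\sum_i w_i^+:\ w\text{ is a cube normal in }R^k\Big\}.\tag{2.3}$$

By Lemma 7.2, this sequence is nondecreasing, begins $1,1,2$, and is of order $k^{(1/2+o(1))k}$.

THEOREM 2.1. *Suppose $M<\infty$ a.s. For each $k\ge1$, the function $G$ is of class $C^{k-1}$ on $(\tau_k\delta,\infty)$. So is the distribution function of $\sup_{\mathscr C}B(A)$.*

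COROLLARY 2.1. *If $\mathscr C$ is an $F$-Donsker class of sets, then $G$ is $C^\infty$ on $(0,\infty)$.*

This applies, for instance, to orthants, half-spaces or balls in $R^d$, whatever $F$ may be. The case $k=2$ of the theorem gives the following.

COROLLARY 2.2. *If $M<\infty$ a.s., its law is carried by $[\delta,\infty)$ and has a continuous density on $(\delta,\infty)$.*

The theorem follows from a bound for finitely many sets which does not depend on their number.

PROPOSITION 2.1. *Let $V$ be the covariance matrix of a random point of $\{0,1\}^N$. Suppose $V$ is nonsingular, and let $X$ be $N(0,V)$. Suppose that, for positive numbers $D,\eta,\delta'$,*

$$E\max_iX_i\le D,\qquad E\max_{i\in J}X_i\le\delta'\quad\text{whenever }\operatorname{diam}J\le\eta.\tag{2.4}$$

*Let $\tau_k\delta'<c_1<c_2$. Then the $k$th derivative of $P\{\max_iX_i\le c\}$ is bounded on $[c_1,c_2]$ by a constant depending only on $k,D,\eta,\delta',c_1,c_2$.*

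PROOF OF THEOREM 2.1. Since $B(A^c)=-B(A)$, adjoining complements turns the two-sided supremum into a one-sided one. By (2.2) it does not change $\delta$. So consider the one-sided supremum over $\mathscr C=\{A_1,A_2,\dots\}$.

Given $\tau_k\delta<c_1<c_2$, choose $\delta'>\delta$ with $\tau_k\delta'<c_1$. Choose $\eta$ so that subclasses of diameter at most $2\eta$ have expected supremum less than $\delta'$, and put $D=EM+1$. The covariance of $B(A_1),\dots,B(A_N)$ is that of $(1_{A_1},\dots,1_{A_N})$ under $F$. Mix the law of this zero-one vector with a small amount of the uniform law on $\{0,1\}^N$. The covariance becomes nonsingular. If the amount is small enough, (2.4) holds and the law of the maximum moves by at most $1/N$ in the Lévy metric.

The resulting distribution functions converge weakly to that of the supremum. They are bounded, and by Proposition 2.1 so are their $k$th derivatives on $[c_1,c_2]$, uniformly in $N$. The intermediate derivatives are then bounded too. By the Arzelà–Ascoli theorem, the limit is of class $C^{k-1}$ on $(c_1,c_2)$. □

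**3. Finitely many sets.** This section proves Proposition 2.1. Constants, including those implied by $O$ and $o$, depend only on the parameters listed there. Throughout, $c\in[c_1,c_2]$.

For nonempty $I\subset\{1,\dots,N\}$, let $V_I$ be the covariance and $\varphi_I$ the density of $X_I=(X_i)_{i\in I}$. Write $\mathbf 1$ for a vector of ones, and put

$$s_I=\mathbf 1^tV_I^{-1}\mathbf 1,\qquad w^I=V_I^{-1}\mathbf 1/s_I.$$

Among vectors $w$ with sum 1, the vector $w^I$ minimizes the variance of $w^tX_I$, and the minimum is $1/s_I$. Thus $s_I$ increases with $I$. The zero-one structure enters only through Lemma 7.1, which gives

$$|w_j^I|\le\sum_i(w_i^I)^+\le\tau_k\qquad\text{if }|I|\le k.\tag{3.1}$$

Define

$$h_I(c)=(\det V_I)\,\varphi_I(c\mathbf 1)\,P\{X_j\le c\text{ for all }j\notin I\mid X_I=c\mathbf 1\}.$$

For the empty set, take $s_\varnothing=0$ and $h_\varnothing(c)=P\{\max_iX_i\le c\}$.

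LEMMA 3.1. *There is a constant $C$ such that*

$$|h_\varnothing^{(k)}(c)|\le C\sum_{1\le|I|\le k}(1+s_I)^kh_I(c).$$

PROOF. For $j\notin I$, let $R_j=X_j-V_{jI}V_I^{-1}X_I$ and $\mu_j=V_{jI}V_I^{-1}\mathbf 1$. The conditional probability in $h_I$ equals $P\{R_j\le c(1-\mu_j),\ j\notin I\}$. Also, $\varphi_I(c\mathbf 1)$ is proportional to $\exp(-c^2s_I/2)$. Differentiation gives

$$h_I'=-cs_Ih_I+\sum_{j\notin I}(1-\mu_j)\frac{\det V_I}{\det V_{I\cup j}}\,h_{I\cup j}.$$

The ratio of determinants is $1/\operatorname{Var}R_j$. By block inversion, $(1-\mu_j)/\operatorname{Var}R_j$ is the $j$th coordinate of $V_{I\cup j}^{-1}\mathbf 1$. Therefore

$$h_I'=-cs_Ih_I+\sum_{j\notin I}s_{I\cup j}\,w_j^{I\cup j}\,h_{I\cup j}.\tag{3.2}$$

Apply (3.2) $k$ times, starting from the empty set. Only sets with $1\le|I|\le k$ appear. The coefficient of $h_I$ is a sum of a bounded number of terms. Each is a bounded factor times at most $k$ factors of the form $s_J$ or $s_Jw_j^J$, with $J\subset I$. Now use (3.1) and $s_J\le s_I$. □

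The next step compares the $h_I$ with probabilities of disjoint events. Let $\Gamma_I$ be the event that $X=z+Vt$ for some $z,t\in R^N$ satisfying

$$z_i=c,\quad 0<t_i\le1\quad(i\in I);\qquad z_j<c,\quad t_j=0\quad(j\notin I).$$

LEMMA 3.2. *The events $\Gamma_I$ are disjoint. If $1\le|I|\le k$, then $h_I(c)\le e^{kc+k^2}P(\Gamma_I)$.*

PROOF. Suppose $z+Vt=z'+Vt'$ are two such representations. Then

$$(t-t')^tV(t-t')=t^t(z'-z)+t'^{\,t}(z-z')\le0.$$

So $t=t'$, and the two index sets agree.

In the representation for $\Gamma_I$, we have $X_I=c\mathbf 1+V_It_I$, and $z_j=R_j+c\mu_j$ for $j\notin I$. The $R_j$ are independent of $X_I$. Changing variables from $X_I$ to $t_I$ gives

$$P(\Gamma_I)=h_I(c)\int_{(0,1]^I}\exp\{-c\mathbf 1^tt-\tfrac12t^tV_It\}\,dt.$$

The entries of $V$ are at most $1/4$ in absolute value, and the bound follows. □

It remains to show that large values of $s_I$ are unlikely. Let $S=s_I$ on $\Gamma_I$ for $1\le|I|\le k$, and $S=0$ elsewhere.

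LEMMA 3.3. *There is a constant $L_0$ such that $P\{S>L^2\}\le2(k+1)e^{-\sqrt L}$ for $L\ge L_0$.*

PROOF. Write $d(i,j)$ for the standard deviation of $X_i-X_j$. On $\Gamma_I$ with $|I|\le k$, for all $i\in I$ and all $j$,

$$|X_i|\le c+k,\qquad (w^I)^tX_I\ge c,\qquad X_i-X_j\ge-k\,d(i,j).\tag{3.3}$$

The first inequality is clear. The second holds because $(w^I)^tX_I=c+\mathbf 1^tt/s_I$. For the third, $z_i\ge z_j$; and $(Vt)_i-(Vt)_j$ is at least $-d(i,j)(t^tVt)^{1/2}$, by the Cauchy–Schwarz inequality.

Take the partitions $\mathscr A_n$ of (7.2), and consider the $n$ with $\sqrt L\le2^n\le L$. For large $L$, all their cells have diameter at most $\eta$. A *pattern* at level $n$ consists of $r\le k$ cells $C_1,\dots,C_r$ of $\mathscr A_n$, and multiples $v_1,\dots,v_r$ of $1/L$ in $[-\tau_k,\tau_k]$, such that

$$\operatorname{SD}\Big(\sum_lv_lX_{j_l}\Big)\le2k/L\qquad\text{for some }j_l\in C_l.$$

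Fix one such choice $j_1,\dots,j_r$ for each pattern. For large $L$, the number of patterns at level $n$ is at most

$$k(2\tau_kL+1)^k2^{k2^n}\le\exp(k2^n).$$

Put $u_n=2(k2^n)^{1/2}$. Let $\Omega$ be the event that, for every pattern at every level considered,

$$\sum_lv_lX_{j_l}\le2ku_n/L,\qquad \max_{i\in C_l}(X_i-X_{j_l})\le\delta'+u_n\operatorname{diam}C_l\quad(l\le r).\tag{3.4}$$

By (2.4) and (7.1), each inequality fails with probability at most $\exp(-2k2^n)$. So $P(\Omega^c)\le2(k+1)e^{-\sqrt L}$.

Suppose now that $\Omega$ and $\Gamma_I$ both occur, where $I=\{i_1,\dots,i_r\}$, $r\le k$, and $s_I>L^2$. The number of levels considered is of order $\log L$. By (7.2), one of them satisfies

$$u_n\sum_l\operatorname{diam}C_l=O(1/\log L),$$

where $C_l$ is the cell of $\mathscr A_n$ containing $i_l$. Round each coordinate of $w^I$ toward zero to a multiple $v_l$ of $1/L$. Then $\sum v_l^+\le\tau_k$, and $\sum v_lX_{i_l}$ has standard deviation at most $1/L+k/(2L)$. So these cells and numbers form a pattern. By (3.3) and (3.4), as $L\to\infty$,

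$$-o(1)\le X_{i_l}-X_{j_l}\le\delta'+o(1).$$

Since $u_n/L=O(L^{-1/2})$,

$$c\le(w^I)^tX_I=\sum_lv_lX_{j_l}+\sum_lv_l(X_{i_l}-X_{j_l})+O(1/L)\le\tau_k\delta'+o(1).$$

For large $L$, this contradicts $c\ge c_1>\tau_k\delta'$. Thus $S\le L^2$ on $\Omega$. □

PROOF OF PROPOSITION 2.1. By Lemmas 3.1 and 3.2, the $k$th derivative is at most a constant times $E(1+S)^k$ in absolute value. Lemma 3.3 bounds this expectation. □

**4. The line.** In the original setting of Bickel and Freedman, the Markov property gives more than Corollary 2.1. In this section $B$ is the ordinary Brownian bridge.

THEOREM 4.1. *For every nonempty closed $T\subset[0,1]$, the function $G(c)=P\{\sup_T|B(t)|\le c\}$, $c>0$, extends holomorphically to the sector $|\arg c|<\pi/4$. For $T=[0,1]$ it extends to no larger sector.*

PROOF. First let $T=\{t_1<\dots<t_n\}\subset(0,1)$. Put $z=c^{-2}$ and $p_s(x)=(2\pi zs)^{-1/2}\exp\{-x^2/(2zs)\}$. With $t_0=0$, $t_{n+1}=1$ and $x_0=x_{n+1}=0$,

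$$G(c)=(2\pi z)^{1/2}\int_{[-1,1]^n}\prod_{i=0}^np_{t_{i+1}-t_i}(x_{i+1}-x_i)\,dx.\tag{4.1}$$

This is holomorphic for $\operatorname{Re}z>0$. We bound it on compact subsets of that half-plane, uniformly in $T$.

Convolution with $p_s$ is a contraction of $L_2(R)$, since its Fourier multiplier is $\exp(-zs\xi^2/2)$. Start this semigroup from a unit mass at 0, and multiply by $1_{[-1,1]}$ at each time in $T$. Call the result $u_s$. Let $\chi$ be smooth, supported in $(-1,1)$, and equal to 1 near 0. The function $\chi p_s$ is unaffected by the multiplications. It satisfies the equation $\partial_s=(z/2)\partial_x^2$ up to the term $-(z/2)(\chi''p_s+2\chi'p_s')$, whose $L_2$ norm is bounded for $0<s\le1$. Also $\|u_s-\chi p_s\|_2\to0$ as $s\downarrow0$. By Duhamel's formula, $\|u_{1/2}\|_2$ is bounded independently of $T$.

The same is true of the function $\tilde u_{1/2}$ obtained by running backward from time 1. The integral in (4.1) is $\int u_{1/2}\tilde u_{1/2}$, so it is bounded as required.

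For general $T$, take finite sets increasing to a dense subset of $T\cap(0,1)$, and apply Vitali's convergence theorem. If that intersection is empty, $G=1$. For $T=[0,1]$, Kolmogorov's formula reads $G(c)=\sum_{j\in Z}(-1)^jq^{j^2}$ with $q=\exp(-2c^2)$. By Fabry's gap theorem, $|q|=1$ is a natural boundary. □

**5. Counter-examples.** In this section $F$ is Lebesgue measure on $[0,1]$. Both examples use small sets whose contribution to the supremum is nearly constant.

Divide an interval of length $m$ into $n$ equal cells, where $m(n-m)=2\pi b^2$. The class $\mathscr S$ of all unions of cells will be called a *block* of height $b$ and mass $m$. The maximum of $B$ over $\mathscr S$ is the sum of the positive parts of $B$ on the cells. So

$$E\max_{\mathscr S}B=b,\qquad\operatorname{Var}\max_{\mathscr S}B\le m,\tag{5.1}$$

the second relation coming from (7.1). The same holds for $-B$. For fixed $b>0$ we may let $n\to\infty$, with $m\sim2\pi b^2/n$.

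*Counter-example 1: the constant $\tau_k$.*

THEOREM 5.1. *Let $k\ge3$ and $1\le\rho\le\tau_k$. There is a countable class of Borel subsets of $[0,1]$, with $M<\infty$ a.s. and $\delta>0$, for which $G$ is not $k-1$ times differentiable at $\rho\delta$.*

Together with Theorem 2.1, this shows that for $\rho>1$ and $\delta>0$, the existence of $k-1$ derivatives at $\rho\delta$ is guaranteed if and only if $\rho>\tau_k$.

PROOF. Write $\tau=\tau_k\ge2$ and $\beta=\tau/\rho\ge1$. Let $w$ attain the maximum in (2.3), and let $y^1,\dots,y^k$ be vertices spanning its hyperplane. Divide $[0,1]$ into equal intervals $e_1,\dots,e_k$. Let $A_i$ be the union of the $e_l$ with $y_i^l=1$, and put $Z_i=B(A_i)$. Then $\sum v_iZ_i=0$ a.s. if and only if $v$ is a multiple of $w$.

Discard the indices with $w_i=0$. Split the remaining $r\le k$ indices into $I_+$ and $I_-$ according to the sign of $w_i$. The weights on $I_+$ sum to $\tau$, and those on $I_-$ sum to $1-\tau<0$.

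For distinct $i,j\in I_-$, the indicators of $A_i$ and $A_j$ agree on some $e_l$; otherwise $Z_i+Z_j=0$, which is excluded. Choose a short interval $R_{ij}=R_{ji}$ inside that $e_l$. Take these intervals disjoint, with total length less than $1/k$. Put $U_{ij}=(A_i\setminus A_j)\cup R_{ij}$, so that

$$B(U_{ij})-B(U_{ji})=Z_i-Z_j.\tag{5.2}$$

Let $\zeta$ consist of the $r$ variables $Z_i$ and the $B(U_{ij})$ with $i<j$. Its only linear relation is $\sum w_iZ_i=0$. Indeed, a combination of the indicators which involves $U_{ij}$ is not constant on the $e_l$ containing $R_{ij}$. So $\zeta$ has a positive continuous density on the hyperplane defined by this relation.

For $n\ge2$, take blocks $\mathscr S_n$ and $\mathscr S_n'$ inside $e_1$, of heights $1-1/n$ and $\beta-1/n$, and masses at most $\epsilon n^{-4}$. The small constant $\epsilon$ will be chosen below. Let $\mathscr C_0$ consist of

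- the sets $U_{ij}$;
- the sets $A_i\triangle S$, with $i\in I_+$ and $S\in\bigcup_n\mathscr S_n$;
- the members of $\bigcup_n\mathscr S_n'$.

For $J\subset I_-$, put $\mathscr C_J=\mathscr C_0\cup\{A_i:i\in J\}$, and let $G_J$ be the corresponding distribution function. We show that one of these classes has the required property.

Note that $B(A_i\triangle S)=Z_i\pm B(S)$, where the sign depends only on $i$. By (5.1), the supremum of $\pm B$ over $\bigcup_{n\ge n_0}\mathscr S_n$ has mean at most $1+\sqrt\epsilon\sum_{n\ge n_0}n^{-2}$. The same holds for the $\mathscr S_n'$, with $\beta$ in place of 1. Hence $B$ is bounded on $\mathscr C_J$, and (2.2) gives $\delta(\mathscr C_J)\le\beta$. The blocks $\mathscr S_n'$ give the reverse inequality. Thus $\rho\,\delta(\mathscr C_J)=\tau$.

Let $M_0=\sup_{\mathscr C_0}|B|$. By inclusion and exclusion,

$$H(c)=\sum_{J\subset I_-}(-1)^{|J|}G_J(c)=P\{M_0\le c,\ |Z_i|>c\text{ for all }i\in I_-\}.\tag{5.3}$$

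We claim that, for some $a>0$,

$$H(c)=0\qquad\text{for }0<c\le\tau,\tag{5.4}$$

$$H(c)\ge a(c-\tau)^{r-1}\qquad\text{for }c\text{ slightly larger than }\tau.\tag{5.5}$$

If every $G_J$ had $k-1$ derivatives at $\tau$, then (5.4) and Taylor's formula would give $H(c)=o\{(c-\tau)^{k-1}\}$, contrary to (5.5). So the two claims imply the theorem.

PROOF OF (5.4). On the event in (5.3), relation (5.2) gives $|Z_i-Z_j|\le2c$ for $i,j\in I_-$. So the $Z_i$ with $i\in I_-$ all have the same sign. By (5.1), the maximum and minimum of $B$ over $\mathscr S_n$ tend to 1 and $-1$ a.s. So $|Z_i|+1\le M_0\le c$ for $i\in I_+$. Consequently

$$(\tau-1)c<\Big|\sum_{I_-}w_iZ_i\Big|=\Big|\sum_{I_+}w_iZ_i\Big|\le\tau(c-1),$$

which forces $c>\tau$.

PROOF OF (5.5). Write $Z_i=c-1-\sigma_i$ on $I_+$, and $Z_i=c+\sigma_i$ on $I_-$. The linear relation becomes $\sum|w_i|\sigma_i=c-\tau$. Let $Q_c$ be the event that all the $\sigma_i$ are positive and $|B(U_{ij})|<1$ for $i<j$. The $\sigma_i$ then range over a simplex of dimension $r-1$, with sides proportional to $c-\tau$. For $c$ close to $\tau$, the event $Q_c$ confines $\zeta$ to a fixed compact set, and

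$$P(Q_c)\ge2a(c-\tau)^{r-1}$$

for some $a>0$. On $Q_c$ we also have $0<Z_i<c-1$ for $i\in I_+$, and $|B(U_{ij})|<2<c$ for all $i\ne j$ in $I_-$.

For a set $S$ in $\mathscr S_n$ or $\mathscr S_n'$, write $B(S)=E\{B(S)\mid\zeta\}+B^\circ(S)$. The process $B^\circ$ is independent of $\zeta$. By the Cauchy–Schwarz inequality, the conditional mean on $Q_c$ is at most $K\sqrt\epsilon\,n^{-2}$ in absolute value, with $K$ independent of $\epsilon$, $n$ and $c$. By Jensen's inequality, the expected maximum of $\pm B^\circ$ over a block is at most its height. By (7.1), the maximum of $|B^\circ|$ exceeds the height by more than $1/(2n)$ with probability at most $2\exp\{-n^2/(8\epsilon)\}$.

Choose $\epsilon$ so that $K\sqrt\epsilon\le1/2$, and so that these probabilities sum to less than $1/2$ over all the blocks. Given $Q_c$, with probability at least $1/2$ we then have $|B|\le1$ on every $\mathscr S_n$, and $|B|\le\beta<c$ on every $\mathscr S_n'$. In that case the event in (5.3) occurs. □

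*Counter-example 2: a Donsker class.*

THEOREM 5.2. *Let $\Lambda_1,\Lambda_2,\dots$ be any positive numbers. There is a countable $F$-Donsker class of Borel subsets of $[0,1]$ such that, on every nondegenerate compact interval $J\subset(0,\infty)$,*

$$\max_J|G^{(k)}|>\Lambda_k\qquad\text{for infinitely many }k.$$

In particular, the choice $\Lambda_k=(k!)^2$ makes $G$ nowhere analytic on $(0,\infty)$.

PROOF. List the nondegenerate compact intervals with positive rational endpoints as $J_1,J_2,\dots$, each appearing infinitely often. We construct finite classes $\{\varnothing\}=\mathscr C_0\subset\mathscr C_1\subset\cdots$, with suprema $M_l$ and distribution functions $G_l$. The sets added at step $l$ will be unions of finitely many disjoint cells in $(2^{-l-1},2^{-l}]$, with

$$\sum_{\text{cells of step }l}F(\text{cell})^{1/2}\le\epsilon_l\le2^{-l}.\tag{5.6}$$

Here $\epsilon_l>0$ may be chosen after step $l-1$.

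Let $\mathscr C=\bigcup_l\mathscr C_l$. The class of all unions of cells of a countable partition is Donsker when the square roots of the cell probabilities are summable (Durst and Dudley, 1980). So $\mathscr C$ is Donsker. By Corollary 2.1, $G$ and the $G_l$ are $C^\infty$ on $(0,\infty)$. By (5.6) and Markov's inequality,

$$0\le G_l(c)-G(c)\le c^{-1}\sum_{i>l}\epsilon_i.\tag{5.7}$$

At step $l$, let $t$ be the midpoint of $J_l$. Choose $k>l$ so large that $b=t/k$ satisfies $(2\pi)^{1/2}b<\epsilon_l/2$. Take disjoint intervals $a_1,\dots,a_k$ in the left half of $(2^{-l-1},2^{-l}]$, with $\sum F(a_i)^{1/2}<\epsilon_l/2$. Put $A=\bigcup a_i$ and $A_i=A\setminus a_i$, so that

$$\sum_iB(A_i)=(k-1)B(A).\tag{5.8}$$

In the right half, take a block $\mathscr S$ of height $b$ with $n$ cells. Then (5.6) holds for large $n$. Consider the two classes

$$\mathscr C'=\mathscr C_{l-1}\cup\{A_i\cup S:\ i\le k,\ S\in\mathscr S\},\qquad\mathscr C''=\mathscr C'\cup\{A\}.$$

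By (5.1), as $n\to\infty$ the difference of their distribution functions tends pointwise to

$$H(c)=P\{M_{l-1}\le c,\ \max_i|B(A_i)|\le c-b,\ |B(A)|>c\}.$$

By (5.8), $H(c)=0$ for $c\le t$. For $c>t$, the last two conditions hold if $B(A_i)=c-b-\sigma_i$ with $\sigma_i>0$ and $\sum\sigma_i<c-t$. The variables $B(A_1),\dots,B(A_k)$ and the values of $B$ on the earlier cells have a positive joint density, since $(1/2,1]$ is never used. Hence $H(c)\ge a(c-t)^k$ for some $a>0$ and all $c$ slightly larger than $t$. So $H$ is not of class $C^k$ near $t$.

By the compactness argument in the proof of Theorem 2.1, the derivatives of order $k+1$ of the two distribution functions cannot both stay bounded on $J_l$ as $n\to\infty$. Choose $n$, and choose $\mathscr C_l$ from $\mathscr C'$ and $\mathscr C''$, so that $|G_l^{(k+1)}|>\Lambda_{k+1}$ somewhere inside $J_l$. Then some finite difference of order $k+1$, with step $h>0$ and nodes in $J_l$, satisfies

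$$|\Delta_h^{k+1}G_l|>\Lambda_{k+1}h^{k+1}.$$

By (5.7), this strict inequality holds for $G$ too if the later $\epsilon_i$ are small enough. Each $\epsilon_i$ is subject to only finitely many such restrictions. The mean value theorem for differences now gives $\max_{J_l}|G^{(k+1)}|>\Lambda_{k+1}$, with $k>l$. □

**6. Other work.** For a general bounded Gaussian process, Tsirelson (1975) showed that the law of the supremum is absolutely continuous above the lower end of its support. The density is continuous there except for at most countably many downward jumps. Corollary 2.2 excludes these jumps for bridges indexed by sets. Bootstrap bands over classes of multivariate sets were studied by Beran and Millar (1986).

Infinite differentiability has been proved by Malliavin calculus for particular processes. These include the Brownian sheet on a rectangle (Florit and Nualart, 1995), fractional Brownian motion (Lanjri Zadi and Nualart, 2003), and the linear stochastic heat equation (Dalang and Pu, 2018). Azaïs and Wschebor (2001, 2005) obtain derivatives from Rice formulas, for nondegenerate processes with differentiable paths. All these results use quantitative regularity of the paths, which a general Donsker class does not supply.

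The disjoint events of Lemma 3.2 are the outer normal regions of the faces of a polyhedron. Nazarov (2003) used such regions for facets. Fang, Koike, Liu and Zhao (2023) used them for faces of higher codimension, obtaining derivative bounds under a nondegeneracy condition. Without such a condition, Vijaykumar (2026) bounds the density of the maximum of $N$ centered Gaussian variables at $c>0$ by $4(\log N)/c$. These bounds grow with $N$, whereas that of Proposition 2.1 does not.

The use of nearly constant Gaussian suprema to build irregular laws is also old; compare Hoffmann-Jørgensen, Shepp and Dudley (1979). What is added here is the restriction (3.1) imposed by indicator functions, and the exact threshold to which it leads.

**7. Mathematical appendix.** Two standard facts about Gaussian processes were used. First, let $W$ be the a.s. finite supremum of a countable centered Gaussian family, with variances at most $\sigma^2$. Then $W$ is integrable, and

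$$P\{W>EW+u\sigma\}\le e^{-u^2/2}\quad(u>0),\qquad\operatorname{Var}W\le\sigma^2.\tag{7.1}$$

These are the Gaussian concentration and Poincaré inequalities; see Ledoux (2001).

The second fact is the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1). For a centered Gaussian vector $X$, there are partitions $\mathscr A_n$ of the index set, with at most $2^{2^n}$ cells, such that

$$\sum_{n\ge0}2^{n/2}\operatorname{diam}\mathscr A_n(i)\le K_0\,E\max_jX_j\qquad\text{for every }i.\tag{7.2}$$

Here $\mathscr A_n(i)$ is the cell containing $i$, and $K_0$ is universal.

The next lemma rests on Jacobi's representation of a least squares solution as an average of exact fits; see Ben-Tal and Teboulle (1990).

LEMMA 7.1. *Let $Y$ be a random point of $\{0,1\}^r$ with nonsingular covariance. Let $w$ minimize $\operatorname{Var}(w^tY)$ subject to $\sum w_i=1$. Then $w$ is a convex combination of cube normals. In particular, $|w_j|\le\sum w_i^+\le\tau_r$.*

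PROOF. Let $p$ be the law of $Y$. The problem is to minimize $\sum_yp(y)(w^ty-b)^2$ over $w$ and $b$. After eliminating $w_r$, this is a weighted least squares problem of full rank in $\theta=(w_1,\dots,w_{r-1},b)$. The row of the design matrix for $y$ is $(y_1-y_r,\dots,y_{r-1}-y_r,-1)$.

For a set $Q$ of $r$ vertices, let $D_Q$ be the determinant of the corresponding rows. If $D_Q\ne0$, let $\theta_Q$ solve $w^ty=b$ for all $y\in Q$. Apply Cramer's rule to the normal equations, and expand both determinants by the Cauchy–Binet formula. This gives

$$\theta=\frac{\sum_Q\pi_Q\theta_Q}{\sum_Q\pi_Q},\qquad\pi_Q=D_Q^2\prod_{y\in Q}p(y).$$

When $D_Q\ne0$, the points of $Q$ are affinely independent, so the $w$ determined by $\theta_Q$ is a cube normal. Finally, $\sum w_i^+$ is convex in $w$ and equals $1+\sum w_i^-$. □

LEMMA 7.2. *The sequence $\tau_k$ is nondecreasing, $\tau_1=\tau_2=1$, $\tau_3=2$, and $\tau_k=k^{(1/2+o(1))k}$.*

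PROOF. If $w$ is a cube normal, so is $(w,0)$. This proves monotonicity. For $k\le3$, each hyperplane spanned by vertices has a normal with entries in $\{0,\pm1\}$. The normal $(1,1,-1)$ occurs for the plane through $0$, $(1,0,1)$ and $(0,1,1)$. The first three values follow.

For the upper bound, a cube normal has the form $v/\sum v_i$, where $v$ is the cofactor vector of a $(k-1)\times k$ matrix with entries in $\{0,\pm1\}$. The denominator is a nonzero integer. Hadamard's inequality gives $\tau_k\le k^{(k+1)/2}$.

For the lower bound, let $\chi(n)$ be the largest absolute value of an entry in the inverse of an invertible $n\times n$ zero-one matrix. Alon and Vũ (1997) proved that $\chi(n)=n^{(1/2+o(1))n}$. Take an extremal matrix, and let $x$ be a column of its inverse, say the $j$th, with $\max|x_i|=\chi(n)$. If $R$ is the support of row $j$ of the matrix, then $\sum_{i\in R}x_i=1$. So

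$$w=\Big(x,\,-\sum_{i\notin R}x_i\Big)$$

has sum 1. It is perpendicular to the other $n-1$ rows, each extended by a zero, and to $(1_{R^c},1)$. These $n$ vertices are linearly independent, so together with the origin they span a hyperplane. Thus $w$ is a cube normal, and $\tau_{n+1}\ge\max|w_i|\ge\chi(n)$. □
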